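# A Short Analysis of Dynamic Non-Linear Propagation in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Many Graph Neural Networks (GNNs) define node representations as the fixed point of a propagation rule, and this fixed point moves whenever an edge is inserted or deleted. Banihashem, Hajiaghayi, JafariRaviz, Lattanzi, and Mittal showed that, even for a non-linear rule, a push algorithm tracks the fixed point to degree-normalized error $\epsilon$ in amortized time $O(1/\epsilon)$.

We give a simpler, self-contained proof of their theorem, for the same algorithm and under the same assumptions. The longest part of the original proof, the analysis of an edge update, reduces to the fact that a weighted geometric mean of two degrees lies between them. The resulting bound has smaller constants. The same argument covers batched updates and contractive propagation that mixes feature dimensions.

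## 1 Introduction

A scalable way to build a GNN is to propagate input features over the graph until they converge, and then train a classifier on the result. On an evolving graph, one would like to repair the propagated values locally after each change. For linear propagation, this is a dynamic Personalized PageRank (PPR) problem, for which push algorithms have provable guarantees [ZLG16, ZWW+22].

Banihashem et al. [BHJ+26] extended this approach to propagation with $K$-Lipschitz activations, under arbitrary edge updates. Let $\alpha$ be the teleportation probability, let $q=K(1-\alpha)$, and let $B_z$ bound the degree-normalized fixed point. Their main result [BHJ+26, Theorem 2.11] bounds the work of maintaining error $\epsilon$ through $k$ updates by

$$
T_{\mathrm{init}}+\frac{2k}{1-q}+\frac{2(1+2q)(B_z+\epsilon)}{(1-q)^2\epsilon}\,k, \tag{1}
$$

where $T_{\mathrm{init}}$ is an explicit initialization term. The proof of this bound and of the error guarantee, which is the only one we know of, uses thirteen lemmas and an intermediate theorem. Its main difficulty is that a change of degree simultaneously affects a node's estimate, its input, and its weight in the potential function, each through a fractional power. We ask whether these three effects need separate treatment.

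**Our Contributions.** We show that they do not. Using three lemmas, each proved in a few lines, we bound the work of the same algorithm by

$$
T_{\mathrm{init}}+\frac{2(1+q)(B_z+\epsilon)}{(1-q)^2\epsilon}\,k
$$

with the same error guarantee (Theorem 2.4). This implies (1) for all parameter values and every order of pushes. The only outside result we use is Banach's fixed-point theorem. The proof also applies to batched updates, which [BHJ+26] use in experiments without analysis, and to the contractive case of feature mixing, a model they leave open (Theorem 3.1).

**Our Techniques.** We write the weighted residual of a node as a function of three local quantities: its degree, its normalized value, and the sum of its neighbors' normalized values. We then let the algorithm change these quantities *one at a time*. Changing the value erases the residual. Changing the sum is controlled by the Lipschitz condition, whether the change comes from a push or from an edge update. What remains is a change of degree from $d$ to $d'$ with everything else fixed. Here we compare the new residual with a suitable multiple of the old one. The error terms are proportional to the distances from $d$ and from $d'$ to a weighted geometric mean of the two, and these distances add up to exactly $|d'-d|$.

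**Related Work.** The push method and its residual-based accounting go back to work on static PPR, notably [ACL06]. Zhang, Lofgren, and Goel [ZLG16] amortize a weighted residual norm across edge updates, and they introduce the rescaling of endpoints that makes an update take constant time. Zheng et al. [ZWW+22] treat general degree normalizations in the linear case. Batched push algorithms for the linear case appear in [GLST17, ZWW+22]. It is also known that a push is a coordinate relaxation step [CGZ+23], and that degree scaling relates forward and reverse push on undirected graphs [KWY25]. Our coordinates are a scaling of this kind.

**Relation to the original proof.** The algorithm, the potential (up to a constant factor), and the contraction argument for accuracy are those of [BHJ+26]. The variables $x_i$ and $S_i$ below also appear there, as auxiliary quantities in the edge update and its analysis. We use them as the state throughout, which makes the invariant immediate and removes the need for identities about the normalized weight matrix. Our main new step is Lemma 2.3. Together with the Lipschitz condition, it replaces their two edge-increment estimates and the degree-perturbation inequality that these invoke three times [BHJ+26, Lemmas 2.8, 2.9, and A.5].

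## 2 Dynamic Non-Linear Propagation

### 2.1 Preliminaries

All graphs are undirected and unweighted, have node set $\{1,\dots,n\}$, and have a permanent self-loop at each node. Thus the neighborhood $N(i)$ contains $i$, and $d_i=|N(i)|\ge 1$. An update inserts or deletes an edge between two distinct nodes. Let $A$ and $D$ be the adjacency and degree matrices, and let $W=D^{-\beta}AD^{\beta-1}$. For an input $s\in\mathbb R^n$, the goal is to approximate the fixed point $z^*$ of

$$
T(z)=F\big(\alpha s+(1-\alpha)Wz\big),
$$

where $F$ applies an activation $f_i\colon\mathbb R\to\mathbb R$ to coordinate $i$. As in [BHJ+26], we assume that:

- $\alpha\in(0,1)$, $\beta\in[0,1]$, and $\epsilon>0$;
- every $f_i$ is $K$-Lipschitz, where $K\le 1$;
- $\|D^{\beta-1}z^*\|_\infty\le B_z$ on every graph that occurs.

We abbreviate

$$
q=K(1-\alpha)<1,\qquad X=B_z+\epsilon,\qquad \varphi_i(t)=f_i\big(\alpha s_i+(1-\alpha)t\big).
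$$

Each $\varphi_i$ is $q$-Lipschitz, and $T(z)_i=\varphi_i((Wz)_i)$. Banach's theorem [Ban22] states that, for $q<1$, a $q$-Lipschitz map of a nonempty complete metric space to itself has exactly one fixed point.

### 2.2 The State

Node $i$ stores its degree $d_i$, a value $x_i$, and a sum $S_i$. Its estimate of $z_i^*$ is $z_i=d_i^{1-\beta}x_i$. Between operations, the state satisfies one invariant.

**Invariant 1.** $S_i=\sum_{j\in N(i)}x_j$ for every $i$.

At every moment, including the middle of an operation, the *residual* of node $i$ is defined from its stored quantities by

$$
\rho_i=R_i(d_i,S_i,x_i),\qquad\text{where}\quad R_i(d,S,x)=d^\beta\varphi_i(S/d^\beta)-d\,x .
$$

Under the invariant, $(Wz)_i=S_i/d_i^\beta$, so $\rho_i=d_i^\beta\,(T(z)_i-z_i)$. Since $\varphi_i$ is $q$-Lipschitz,

$$
|R_i(d,S',x)-R_i(d,S,x)|\le q\,|S'-S|. \tag{2}
$$

Call a state *clean* if it satisfies Invariant 1 and $|\rho_i|\le(1-q)\epsilon d_i$ for all $i$. Clean states are accurate, and therefore bounded.

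**Lemma 2.1 (Clean states).** *The map $T$ has a unique fixed point $z^*$. In a clean state, every node $i$ satisfies $|z_i-z_i^*|\le\epsilon d_i^{1-\beta}$ and*

$$
|x_i|\le X,\qquad |\rho_i|+q|S_i|\le Xd_i. \tag{3}
$$

Appendix A contains the proofs of the lemmas and the theorem of this section.

### 2.3 Residual Propagation

A push chooses the value of $x_i$ that makes $\rho_i$ zero, and then informs the neighbors of $i$.

> **Algorithm 1: Push$(i)$**
> 1. Set $\Delta\leftarrow\rho_i/d_i$, and then $x_i\leftarrow x_i+\Delta$.
> 2. For each $j\in N(i)$, set $S_j\leftarrow S_j+\Delta$.

Since the graph is undirected, $x_i$ is a term of $S_j$ exactly when $j\in N(i)$. Hence a push preserves Invariant 1.

> **Algorithm 2: Cleanup**
> 1. While some node $i$ has $|\rho_i|>(1-q)\epsilon d_i$, choose any such $i$ and run Push$(i)$.

### 2.4 Graph Updates

Let $\sigma=+1$ if the edge $\{u,v\}$ is inserted, and $\sigma=-1$ if it is deleted.

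> **Algorithm 3: UpdateEdge$(u,v,\sigma)$**
> 1. Set $d_u\leftarrow d_u+\sigma$ and $d_v\leftarrow d_v+\sigma$.
> 2. Set $S_u\leftarrow S_u+\sigma x_v$ and $S_v\leftarrow S_v+\sigma x_u$.
> 3. Insert or delete the edge.

The vector $x$ is unchanged, and the two affected sums gain or lose the appropriate term. So Invariant 1 is preserved.

### 2.5 Dynamic Algorithm

> **Algorithm 4: Dynamic propagation**
> 1. On the initial graph $G_0$, set $x\leftarrow0$ and $S\leftarrow0$, and run Cleanup.
> 2. For each update, run UpdateEdge and then Cleanup.

This is Algorithm 4 of [BHJ+26] in different coordinates. Their state is $(z,y,r)$ with $r=F(y)-z$, and it corresponds to ours through

$$
z_i=d_i^{1-\beta}x_i,\qquad y_i=\alpha s_i+(1-\alpha)d_i^{-\beta}S_i,\qquad r_i=d_i^{-\beta}\rho_i .
$$

The steps agree one by one.

- They start from $z=0$ and $y=\alpha s$, and push when $|r_i|>(1-q)\epsilon d_i^{1-\beta}$. These are our initial state and our test.
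- Their push adds $r_i=d_i^{1-\beta}\Delta$ to $z_i$, and adds $(1-\alpha)W_{ji}r_i=(1-\alpha)d_j^{-\beta}\Delta$ to $y_j$ for $j\in N(i)$. This is Algorithm 1.
- Their edge update multiplies $z_u$ by $((d_u+\sigma)/d_u)^{1-\beta}$, which keeps $x_u$ fixed. It sets $y_u=\alpha s_u+(1-\alpha)(S_u+\sigma x_v)/(d_u+\sigma)^\beta$, and treats $v$ symmetrically. This is Algorithm 3.

### 2.6 Time Analysis

As in [BHJ+26], a push at $i$ counts as $d_i$ units of work, and $T_{\mathrm{total}}$ is the work of all pushes. After an initial scan, a node needs to be retested only when one of its stored quantities changes. Keeping such nodes in a queue gives running time $O(n+k+T_{\mathrm{total}})$ for $k$ updates, when arithmetic, powers, activations, and adjacency-list edits have unit cost.

We charge the work to the potential

$$
\Phi=\sum_i|\rho_i|.
$$

A push erases one residual, and by (2) at most a $q$ fraction of it reappears at the neighbors.

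**Lemma 2.2 (Push).** *A push at a node with residual $\rho$ lowers $\Phi$ by at least $(1-q)|\rho|$.*

An edge update changes two degrees and two sums, and (2) already handles the sums. When $\beta=0$, the degree enters $R_i$ only through the term $-d\,x$, so a unit change of degree costs at most $X$. The key lemma says that no other value of $\beta$ costs more than $X$ either.

**Lemma 2.3 (Change of degree).** *In a clean state, for every node $i$ and every $d'>0$,*

$$
|R_i(d',S_i,x_i)|\le|\rho_i|+X\,|d'-d_i|.
$$

Thus an edge update adds at most $X+qX$ to the potential at each endpoint, which gives the main theorem.

**Theorem 2.4 (Total cost).** *For any initial graph, any sequence of $k$ updates, and any order of pushes, every Cleanup in Algorithm 4 terminates with $|z_i-z_i^*|\le\epsilon d_i^{1-\beta}$ for all $i$ on the current graph. Moreover,*

$$
T_{\mathrm{total}}\le T_{\mathrm{init}}+\frac{2(1+q)(B_z+\epsilon)}{(1-q)^2\epsilon}\,k,
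\qquad
T_{\mathrm{init}}=\frac{\|D_0^\beta F(\alpha s)\|_1}{(1-q)^2\epsilon},
$$

*where $D_0$ is the degree matrix of $G_0$.*

The term $T_{\mathrm{init}}$ is the same as in [BHJ+26], so (1) follows.

## 3 Batched Updates and Feature Mixing

Lemma 2.3 allows a degree to change by any amount, and none of the lemmas uses that node values are scalars. This gives two extensions.

Let $|\cdot|$ be a norm on $\mathbb R^p$, and let each $\varphi_i\colon\mathbb R^p\to\mathbb R^p$ be $q$-Lipschitz for some $q<1$. Define $z^*$ by $z_i^*=\varphi_i\big(\sum_jW_{ij}z_j^*\big)$, and assume $|z_i^*|\le B_zd_i^{1-\beta}$ on every graph that occurs. A unit of work now consists of $O(1)$ vector operations and evaluations of the norm and the maps $\varphi_i$.

**Theorem 3.1.** *In this setting, split the $k$ updates into arbitrary consecutive batches, and run Cleanup only initially and after each batch. Then the conclusions of Theorem 2.4 hold, with $\|D_0^\beta F(\alpha s)\|_1$ replaced by $\sum_i(D_0)_{ii}^\beta\,|\varphi_i(0)|$.*

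See Appendix B for the proof. As an example, take the Euclidean norm and $\varphi_i(t)=f(\alpha s_i+(1-\alpha)Mt)$. Here $s_i\in\mathbb R^p$, the $K$-Lipschitz activation $f$ acts coordinatewise, and $M$ is a fixed, previously trained matrix, as in implicit GNNs [GCZ+20]. The theorem applies whenever $q=K(1-\alpha)\|M\|_2<1$.

## 4 Conclusion

We reproved the amortized bound of [BHJ+26], with smaller constants, by changing one argument of the residual at a time. For single updates, the asymptotic dependence on $\epsilon$ and $1-q$ is unchanged. Our extension to feature mixing requires a fixed contractive rule, so it does not cover weights that are retrained as the graph evolves.

## A Omitted Proofs of Section 2

**Proof of Lemma 2.1 (Clean states).** In the coordinates $x=D^{\beta-1}z$, the map $T$ becomes

$$
H(x)_i=d_i^{\beta-1}\,\varphi_i\Big(d_i^{-\beta}\sum_{j\in N(i)}x_j\Big).
$$

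The sum has $d_i$ terms, so $H$ is $q$-Lipschitz in $\|\cdot\|_\infty$. It therefore has a unique fixed point $x^*$, and $z^*=D^{1-\beta}x^*$. In a clean state, $|H(x)_i-x_i|=|\rho_i|/d_i\le(1-q)\epsilon$, so

$$
\|x-x^*\|_\infty\le\|x-H(x)\|_\infty+\|H(x)-H(x^*)\|_\infty\le(1-q)\epsilon+q\|x-x^*\|_\infty .
$$

Hence $\|x-x^*\|_\infty\le\epsilon$, which is the error bound. It follows that $\|x\|_\infty\le B_z+\epsilon=X$. Since $\epsilon\le X$, we also get $|\rho_i|+q|S_i|\le(1-q)\epsilon d_i+qXd_i\le Xd_i$. ∎

**Proof of Lemma 2.2 (Push).** Line 1 of Push$(i)$ changes $\rho_i$ from $\rho$ to $0$ and changes no other residual. Line 2 changes $d_i$ sums, including $S_i$, by $\rho/d_i$ each. By (2), this raises $\Phi$ by at most $q|\rho|$. ∎

**Proof of Lemma 2.3 (Change of degree).** Drop the index $i$, and let $\theta=(d'/d)^\beta$. By the definition of $R$,

$$
R(d',S,x)=\theta\rho+(d')^\beta\Big[\varphi\big(S/(d')^\beta\big)-\varphi\big(S/d^\beta\big)\Big]-(d'-\theta d)\,x .
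$$

The middle term has absolute value at most $q\,|\theta-1|\,|S|$. Using (3),

$$
\begin{aligned}
|R(d',S,x)|-|\rho|
&\le|\theta-1|\,\big(|\rho|+q|S|\big)+|d'-\theta d|\,|x|\\
&\le X\big(|\theta d-d|+|d'-\theta d|\big)=X\,|d'-d| .
\end{aligned}
$$

The equality holds because $\theta d=d^{1-\beta}(d')^\beta$ lies between $d$ and $d'$. ∎

**Proof of Theorem 2.4 (Total cost).** By Lemma 2.2 and the test in Cleanup, a push of work $d_i\ge1$ lowers $\Phi$ by at least $(1-q)^2\epsilon d_i$. Since $\Phi\ge0$, every Cleanup terminates. It ends in a clean state, so Lemma 2.1 gives the error bound.

In particular, each UpdateEdge starts from a clean state. Its first line raises $\Phi$ by at most $2X$, by Lemma 2.3. Its second line raises $\Phi$ by at most $q(|x_u|+|x_v|)\le2qX$, by (2) and (3). Initially $\rho_i=d_i^\beta f_i(\alpha s_i)$, so $\Phi$ starts at $\|D_0^\beta F(\alpha s)\|_1$. The pushes cannot remove more potential than is supplied, so

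$$
(1-q)^2\epsilon\;T_{\mathrm{total}}\le\|D_0^\beta F(\alpha s)\|_1+2(1+q)Xk. \qquad ∎
$$

## B Omitted Proof of Section 3

**Proof of Theorem 3.1.** Read $|\cdot|$ as the given norm when applied to vectors, and $\|x\|_\infty$ as $\max_i|x_i|$. Then (2) and the proofs of Lemmas 2.1–2.3 hold word for word.

A batch starts from a clean state and leaves $x$ unchanged. Suppose node $i$ is an endpoint of $m_i$ of its updates, and let $d_i'$ and $S_i'$ be its degree and sum after the batch. Then $|d_i'-d_i|\le m_i$ and $|S_i'-S_i|\le m_iX$. By (2) and Lemma 2.3,

$$
|R_i(d_i',S_i',x_i)|\le|R_i(d_i',S_i,x_i)|+qXm_i\le|\rho_i|+(1+q)Xm_i .
$$

Over all nodes and all batches, the numbers $m_i$ sum to $2k$. So the updates supply at most $2(1+q)Xk$ potential, in addition to the initial $\sum_i(D_0)_{ii}^\beta|\varphi_i(0)|$. Termination, accuracy, and the work bound now follow as in the proof of Theorem 2.4. ∎
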